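# Well-Conditioned Triangular Forms of Logarithmic Depth and Direct Time-Parallel Solvers for Space-Time Isogeometric Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct solvers for tensor-product space-time discretizations decompose an $n\times n$ temporal matrix $T$ and then solve $n$ shifted spatial problems. Diagonalization makes these problems independent, but the transformation can be extremely ill-conditioned. The Schur decomposition is unitary, but treats the problems one after another. We show that both advantages can be combined at a logarithmic price.

For every diagonalizable complex matrix with eigenvector condition number $\kappa$, a transformation of condition number at most 2 arranges the $n$ problems in $O(\ln(2n\kappa))$ rounds of independent solves. With $d$ rounds, the condition number $2(2n\kappa)^{C/d}$ is attainable, where $C$ is a large absolute constant. For an arbitrary matrix, the same holds after a perturbation of relative size $\varepsilon$, with $1/\varepsilon$ in place of $\kappa$.

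The number of rounds has optimal order for the implicit Euler method when $4^{-n}\le\varepsilon\le1/n$, and for an unstabilized spline slab of fixed degree $p$ on uniform meshes at the tolerance $h^p$. For sufficiently small stabilization parameters, we obtain a time-parallel solver for space-time Isogeometric Analysis of the heat equation whose sensitivity to inexact spatial solves is independent of the discretization.

## 1 Introduction

Space-time discretizations of linear evolution equations on tensor-product spaces lead to systems of the form
$$
(K_t\otimes M_x+M_t\otimes K_x)\,\mathbf u=\mathbf f .\tag{1.1}
$$
The spatial matrices $M_x,K_x$ are large and sparse, and the temporal matrices $K_t,M_t$ have order $n$. A decomposition $T:=M_t^{-1}K_t=XZX^{-1}$ with triangular $Z$ reduces (1.1) to $n$ spatial problems with the matrices $K_x+\lambda_iM_x$.

Hofer, Langer and Neumüller [12] used this reduction for the time slabs of a space-time Isogeometric Analysis (IgA) scheme, and compared the two classical choices of $Z$. A diagonal $Z$ lets all spatial problems be solved simultaneously, but they observed values of $\operatorname{cond}(X)$ up to $4\cdot10^{14}$. They therefore turned to the Schur form, as in the Bartels–Stewart method [2]. This gives $\operatorname{cond}(X)=1$ at the price of $n$ consecutive solves. The same alternative appears in the solvers of Langer and Zank [13] and Zank [22].

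Several remedies exist for particular schemes. Diagonalization in time goes back to Maday and Rønquist [16], and graded time steps can be chosen to balance its rounding errors against the truncation error [9]. A specially designed difference scheme with $\operatorname{cond}(X)=O(n^2)$ is given in [14]. The arrowhead factorization of [15] is well-conditioned but not triangular, so it leaves a Schur complement involving a sum of spatial resolvents. For parabolic problems, one can also use a robust time-parallel iteration instead of a direct method [18]. For general matrices, Banks, Kulkarni, Mukherjee and Srivastava [1], answering a question of Davies [7], proved that a perturbation of relative size $\varepsilon$ permits a diagonalization with $\operatorname{cond}(X)=O(n^{3/2}/\varepsilon)$. They also showed that this dependence on $\varepsilon$ is essentially unavoidable.

This paper studies the whole range between diagonalization and Schur decomposition. Let $\kappa_d(T)$ be the best condition number of a transformation that arranges the $n$ spatial problems in $d$ rounds of independent solves. Thus $\kappa_1$ is the eigenvector condition number, and $\kappa_n=1$. Our main result is that every diagonalizable matrix satisfies
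$$
\ln\kappa_d(T)\le C\Big(\sqrt{\Lambda/d}+\Lambda/d\Big),\qquad \Lambda=\ln\big(2n\,\kappa_1(T)\big).\tag{1.2}
$$
Hence $O(\Lambda)$ rounds suffice for a condition number below 2. The transformation only reorders the Schur form and diagonalizes its diagonal blocks. Combined with [1], the result covers every matrix, up to a relative perturbation $\varepsilon$, with $\Lambda=\ln(2n/\varepsilon)$. No additional spatial solves and no outer iteration are needed.

The underlying statement concerns an arbitrary basis. We split it into logarithmically many ordered blocks, each of which is nearly orthogonal once the earlier blocks have been projected out. The closest earlier results are restricted invertibility [4] and paving [17], which produce well-conditioned subfamilies without projections. In that setting, the number of parts must in general grow polynomially with the condition number.

Our proof borrows the barrier method of [3], in a randomized form with matrix barriers as in [6]. The formulation of Lemma 3.3 follows the notion of an online contention resolution scheme [8], and the selection rule is related to randomly pivoted Cholesky [5]. The new ingredient is a system of individual weights for which a potential attached to each vector contracts in expectation in every round.

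Section 2 describes the discretization and defines forms of small depth. Section 3 proves (1.2), together with a simpler estimate that has small constants. The resulting solver is analysed in Section 4. Section 5 gives lower bounds for two time discretizations, and Section 6 contains our conclusions.

## 2 Preliminaries

All matrices may be complex. We write $\|\cdot\|$ for the Euclidean, spectral and $L_2$ norms, and $\operatorname{cond}(X)=\|X\|\|X^{-1}\|$. Inequalities between Hermitian matrices refer to quadratic forms. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1 The space-time discretization

We consider $\partial_tu-\Delta u=f$ in $Q=\Omega\times(0,1)$, with given initial data and homogeneous Dirichlet conditions on the bounded Lipschitz domain $\Omega$. Let $0=t_0<\dots<t_N=1$. On each slab $(t_{j-1},t_j)$, we take a space $V_j$ of continuous splines of degree at most $p$ with arbitrary knots. We set $V_t=V_1\oplus\dots\oplus V_N$ and $n=\dim V_t$, and denote the smallest element length by $h_{\min}$.

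All slabs use the same spatial subspace of $H_0^1(\Omega)$, with mass matrix $M_x$ and stiffness matrix $K_x$. Then $K_x\ge\mu_0M_x$, where $\mu_0>0$ is the first Dirichlet eigenvalue of $\Omega$.

The time-upwind scheme of [12] is (1.1), where $K_t$ and $M_t$ represent the forms
$$
\begin{aligned}
k(u,v)&=\sum_{j=1}^N\Big(\int_{t_{j-1}}^{t_j}u'\,\overline{(v+\delta_jv')}\,dt+\big(u(t_{j-1}^+)-u(t_{j-1}^-)\big)\overline{v(t_{j-1}^+)}\Big),\\
m(u,v)&=\sum_{j=1}^N\int_{t_{j-1}}^{t_j}u\,\overline{(v+\delta_jv')}\,dt .
\end{aligned}
$$
Here $u(t_0^-):=0$, and $\delta_j\ge0$ is the stabilization parameter, written $\theta_jh_j$ in [12]. We use an $L_2$-orthonormal basis of $V_t$. The case $N=1$ is a single slab problem, and $p=0$ is the implicit Euler method.

**Assumption 2.1.** For all $j$ and all $v\in V_j$, we have $\delta_j\|v'\|\le\frac12\|v\|$.

On an interval of length $h$, polynomials of degree $p$ satisfy the inverse inequalities [20, 21]
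$$
\|v'\|\le2\sqrt3\,p^2h^{-1}\|v\|,\qquad |v(t)|^2\le(p+1)^2h^{-1}\|v\|^2\quad\text{at the endpoints }t.\tag{2.1}
$$
Hence Assumption 2.1 holds whenever $7p^2\delta_j$ is at most the smallest element length of slab $j$.

**Lemma 2.2.** *Under Assumption 2.1, $M_t$ is invertible, and $T=M_t^{-1}K_t$ satisfies $\|T\|\le C(p+1)^2/h_{\min}$ as well as*
$$
\|(T+z)^{-1}\|\le\frac3z\quad(z>0),\qquad \|(T+z)^{-1}\|\le\frac{15}{2|z|}\quad\Big(z\ne0,\ |\arg z|\le\frac\pi4\Big).
$$

*Proof.* The assumption gives $\|M_t-I\|\le\frac12$. Together with (2.1), this bounds $\|T\|$. Integration by parts shows that $\operatorname{Re}k(v,v)$ is the sum of the terms $\delta_j\|v'\|^2$ and half the squared moduli of the jumps and of the two endpoint values. It is therefore nonnegative, and
$$
\operatorname{Re}\,v^*(K_t+zM_t)v\ge\big(\operatorname{Re}z-\tfrac12|z|\big)\|v\|^2 .
$$
The factor on the right equals $z/2$ for $z>0$ and is at least $|z|/5$ in the sector. It remains to use $(T+z)^{-1}=(K_t+zM_t)^{-1}M_t$ and $\|M_t\|\le\frac32$. □

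### 2.2 Triangular forms of small depth

Until Section 4, $T$ is an arbitrary $n\times n$ matrix.

**Definition 2.3.** A matrix $Z$ has *depth $d$* if it is block upper triangular with $d$ diagonal blocks, each of which is a diagonal matrix. Empty blocks are allowed. We set
$$
\kappa_d(T)=\inf\{\operatorname{cond}(X):\ X^{-1}TX\text{ has depth }d\}\in[1,\infty].
$$

Suppose that $T$ has a basis of eigenvectors $V=[x_1,\dots,x_n]$ with eigenvalues $\lambda_i$. For an index set $S$, let $\operatorname{dist}(x_i,S)$ be the distance from $x_i$ to $\operatorname{span}\{x_j:j\in S\}$. We define
$$
\gamma_i=\frac{\|x_i\|}{\operatorname{dist}(x_i,\{j:j\ne i\})},\qquad \Gamma=\sum_{i=1}^n\gamma_i^2 .
$$
The reciprocal of the denominator is the norm of the $i$-th row of $V^{-1}$. Thus $1\le\gamma_i\le\operatorname{cond}(V)$.

For an ordered partition $B_1,\dots,B_d$ of $\{1,\dots,n\}$, possibly with empty blocks, we put $S_k=B_1\cup\dots\cup B_k$. We denote by $P_k$ the orthogonal projection onto $\{x_i:i\in S_{k-1}\}^\perp$. In particular, $P_1=I$.

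**Lemma 2.4.** *Let $X$ have the columns $c_iP_kx_i$, $i\in B_k$, listed block by block, with arbitrary $c_i\neq0$. Then $X$ is invertible, columns from different blocks are orthogonal, and $X^{-1}TX$ has depth $d$.*

*Proof.* The spaces $\mathcal V_k=\operatorname{span}\{x_i:i\in S_k\}$ are invariant under $T$. The columns of block $k$ form a basis of $\mathcal V_k\cap\mathcal V_{k-1}^\perp$. For $i\in B_k$, we have $P_kx_i-x_i\in\mathcal V_{k-1}$, and hence $(T-\lambda_i)P_kx_i\in\mathcal V_{k-1}$. □

Matrices without a good eigenbasis are treated by means of the following result.

**Theorem 2.5** ([1, Theorem 1.1]). *For every $T\in\mathbb C^{n\times n}$ and $0<\varepsilon<1$, there is a matrix $E$ with $\|E\|\le\varepsilon\|T\|$ and $\kappa_1(T+E)\le4n^{3/2}(1+1/\varepsilon)$.*

## 3 Construction of well-conditioned forms

### 3.1 The main result

**Theorem 3.1.** *Let $T$ have a basis of eigenvectors, let $0<\eta\le\frac12$, and put $C_0=5\cdot10^6$. There is an ordered partition into*
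$$
D\le C_0\,\eta^{-2}\ln(3\Gamma)
$$
*blocks with the following property. For any $m\ge1$, join the blocks in consecutive groups of $m$, the last group being possibly smaller. Then Lemma 2.4, with suitable $c_i$, yields a form of depth $\lceil D/m\rceil$ with*
$$
\operatorname{cond}(X)\le e^{2\eta}\,196^{\,m-1}.
$$
*Given the eigenvectors, a randomized algorithm finds such a partition with probability at least $\frac12$, using $O(Dn^3)$ operations in exact arithmetic.*

**Corollary 3.2.** *The estimate*
$$
\ln\kappa_d(T+E)\le C\Big(\sqrt{\Lambda/d}+\Lambda/d\Big)\qquad\text{for all }d\ge1
$$
*holds in each of the following cases:*

1. *$T$ is diagonalizable, $E=0$, and $\Lambda=\ln(2n\kappa_1(T))$.*
2. *$T$ is arbitrary, $0<\varepsilon<1$, $E$ is a suitable matrix with $\|E\|\le\varepsilon\|T\|$, and $\Lambda=\ln(2n/\varepsilon)$.*

*In particular, $\kappa_d(T+E)\le2e^{C\Lambda/d}$ for all $d$, and $\kappa_d(T+E)<2$ for some $d\le C\Lambda$.*

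*Proof.* In the first case, put $L=C_0\ln(3\Gamma)\le2C_0\ln(2n\operatorname{cond}V)$. If $d\ge4L$, we take $\eta=\sqrt{L/d}$ and $m=1$. Otherwise, we take $\eta=\frac12$ and $m=\lceil D/d\rceil$, so that $m-1\le4L/d$. Both choices give
$$
\ln\kappa_d(T)\le2\sqrt{L/d}+22L/d .
$$
Now take the infimum over $V$.

In the second case, Theorem 2.5 provides $E$ with $2n\kappa_1(T+E)\le(2n/\varepsilon)^4$, and the first case applies to $T+E$. The last assertions follow from Young's inequality and $\Lambda\ge\ln2$. □

The next four subsections prove Theorem 3.1.

### 3.2 Selection of nearly orthonormal vectors

Consider a random process that visits finitely many indices in a fixed order and accepts some of them. We construct a test that keeps the accepted vectors nearly orthonormal and is unlikely to exclude any given index.

**Lemma 3.3.** *Let $0<\eta\le\frac12$. Let the unit vectors $v_i$ and the numbers $\omega_i\ge0$ satisfy*
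$$
\sum_i\omega_iv_iv_i^*\le\frac{\eta^2}{192}\,I .\tag{3.1}
$$
*There is a rule that declares each visited index admissible or inadmissible, depending only on the earlier acceptances, with the following property. Suppose that the process accepts only admissible indices and that, conditionally on the past, it accepts $i$ with probability at most $\omega_i$. Then:*

1. *the matrix of accepted vectors has all singular values in $[e^{-\eta},e^{\eta}]$;*
2. *each index is admissible with probability at least $\frac56$.*

*Proof.* Put $\nu=\eta/48$. At any stage, let $A$ be the matrix of accepted vectors, and let
$$
\Theta=\frac4\eta\sum_j\omega_jv_jv_j^*,
$$
where the sum runs over the visited indices that were admissible but not accepted. By (3.1), we have $0\le\Theta\le\nu I$ and $4\omega_i/\eta\le\nu$.

For each sign $\sigma\in\{1,-1\}$, define
$$
J=(\sigma I-\Theta)^{-1},\qquad G=A^*JA+(\eta-\sigma)I .
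$$
The matrix $\sigma I-\Theta$ is definite, so $J$ increases with $\Theta$. Moreover, $J\le(\sigma+2\nu)I$.

We shall maintain $G>0$ for both signs. As long as this holds, the Woodbury formula gives
$$
Y:=J-JAG^{-1}A^*J=\Big(\sigma I-\Theta+\frac{AA^*}{\eta-\sigma}\Big)^{-1},\tag{3.2}
$$
and $\Delta:=(\sigma+2\nu)I-Y$ is positive semidefinite. Initially, $A$ is empty and $\Delta=2\nu I$.

We declare $i$ admissible if $v_i^*\Delta v_i\le\eta/2$ for both signs. An inadmissible index changes nothing. For an admissible index, put $w=Yv_i$ and $y=v_i^*Yv_i$. Then
$$
|y|\le2,\qquad \eta-\sigma+y\ge\eta/2 .
$$

If $i$ is accepted, $G$ is bordered by one row and column, with Schur complement $\eta-\sigma+y$. Hence it stays positive definite. By (3.2) and the Sherman–Morrison formula, $\Delta$ increases by
$$
\frac{ww^*}{\eta-\sigma+y}\le\frac2\eta\,ww^* .
$$

If $i$ is not accepted, $J$ increases, so $G$ again stays positive definite. Now $\Delta$ decreases by
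$$
\frac{4\omega_i/\eta}{1-4\omega_iy/\eta}\,ww^*\ge\frac{4\omega_i}{\eta(1+2\nu)}\,ww^* .
$$

The conditional expectation of the change in $\Delta$ is therefore at most
$$
\frac{2\omega_i}{\eta}\Big(1-\frac{2(1-\omega_i)}{1+2\nu}\Big)ww^*\le0 .
$$
Thus $\mathbb E\Delta\le2\nu I$ at every stage. By Markov's inequality, each sign excludes $i$ with probability at most $4\nu/\eta=\frac1{12}$. This proves the second assertion.

Finally, $0<G\le(\sigma+2\nu)A^*A+(\eta-\sigma)I$. The two signs give
$$
\frac{1-\eta}{1+2\nu}\,I\le A^*A\le\frac{1+\eta}{1-2\nu}\,I .
$$
For $\eta\le\frac12$, both factors lie in $[e^{-2\eta},e^{2\eta}]$. □

### 3.3 Construction of the blocks

We scale the eigenvectors so that each has distance 1 from the span of the others. Then $\|x_i\|=\gamma_i$. We fix
$$
\tau=\frac{\eta^2}{84\cdot192},\qquad\rho=\frac\tau{36}.
$$

For positive weights $s_1,\dots,s_n$, put $\Sigma=\sum_is_ix_ix_i^*$. Let $W$ be a subspace with orthogonal projection $P_W$. We call $(W,s)$ *feasible* if $P_W(I-\Sigma)P_W$ is positive definite on $W$. In that case, $F=F(W,s)$ denotes its inverse on $W$, extended by zero on $W^\perp$. Clearly $F\ge P_W$.

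We use three operations that preserve feasibility.

**Acceptance of $i$.** If $x_i\not\perp W$, replace $W$ by $W'=W\cap x_i^\perp$. The new matrix is
$$
F'=F-\frac{Fx_ix_i^*F}{x_i^*Fx_i}.\tag{3.3}
$$
Indeed, the right-hand side is Hermitian and annihilates $x_i$ and $W^\perp$. For $v\in W'$, the vector $P_W(I-\Sigma)F'v$ differs from $v$ by a multiple of $P_Wx_i$, which is orthogonal to $W'$.

**Promotion of $i$.** If $q_i:=\tau s_ix_i^*Fx_i<1$, replace $s_i$ by $(1+\tau)s_i$. The Sherman–Morrison formula gives
$$
F'=F+\frac{\tau s_i}{1-q_i}\,Fx_ix_i^*F .\tag{3.4}
$$

**Relaxation.** Multiply all weights by $1-\rho$. Since $t\mapsto(1-t)^{-1}$ is convex on $[0,1)$,
$$
F'\le(1-\rho)F+\rho P_W .\tag{3.5}
$$

By (3.3) and (3.4), accepting $i$ with probability $q_i$ and promoting it otherwise leaves the expectation of $F$ unchanged.

The blocks are built in rounds. We start with $W=\mathbb C^n$ and $s_i=1/(2\Gamma)$, so that $\Sigma\le\frac12I$. At the beginning of round $k$, the blocks $B_1,\dots,B_{k-1}$ are known, $W$ is the range of $P_k$, and $(W,s)$ is feasible.

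To control the coupling between different blocks, we also keep the matrices
$$
H_1=I,\qquad H_{k+1}=\tfrac12(H_k+P_{k+1}).
$$
By induction $H_k\ge P_k$, and therefore
$$
H_l\ge2^{\,j-l}P_j\qquad(j\le l).\tag{3.6}
$$
We shall maintain the bound
$$
H_k^{1/2}\,\Sigma\,H_k^{1/2}\le2I\qquad\text{at the beginning of round }k.\tag{3.7}
$$

An index is *remaining* if it has not been accepted. For each remaining index, we record at the beginning of the round the numbers
$$
g_i=x_i^*P_kx_i,\qquad a_i=x_i^*Fx_i,\qquad b_i=x_i^*H_kx_i .
$$
The normalization and feasibility imply
$$
1\le g_i\le\min\{a_i,b_i\},\qquad s_ig_i<1 .\tag{3.8}
$$

A remaining index is *active* if $a_i+b_i\le8g_i$. In that case $a_i,b_i\le7g_i$, and we set $\omega_i=42\tau s_ig_i<1$. With these $\omega_i$, the two families of unit vectors
$$
\frac{P_kx_i}{\sqrt{g_i}}\qquad\text{and}\qquad\frac{H_k^{1/2}x_i}{\sqrt{b_i}}\qquad(i\text{ active})\tag{3.9}
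$$
satisfy (3.1). Indeed, the sums in (3.1) are bounded by $42\tau I$ and $84\tau I$, respectively, owing to feasibility, (3.7) and $g_i\le b_i$.

**Algorithm 1** (round $k$).

1. Visit the active indices in increasing order. Call $i$ *eligible* if it is admissible for both families (3.9) and the current matrix $F$ satisfies $x_i^*Fx_i\le42g_i$.
   - If $i$ is eligible, accept it with probability $q_i=\tau s_ix_i^*Fx_i$, and promote it otherwise.
   - If $i$ is not eligible, leave $(W,s)$ unchanged.
2. Let $B_k$ be the set of accepted indices, and perform one relaxation.

Eligibility gives $q_i\le\omega_i<1$, and linear independence gives $x_i\not\perp W$. Hence the operations are well defined, and Lemma 3.3 applies to both families.

It remains to verify (3.7), which is clear for $k=1$. The matrix $\Sigma'$ at the end of round $k$ satisfies $\Sigma'\le(1+\tau)\Sigma$ and $\|P_{k+1}\Sigma'P_{k+1}\|\le1$. Using $\|H^{1/2}\Sigma'H^{1/2}\|=\|\Sigma'^{1/2}H\Sigma'^{1/2}\|$ for $H\ge0$, we obtain
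$$
\|H_{k+1}^{1/2}\Sigma'H_{k+1}^{1/2}\|\le\tfrac12\big(2(1+\tau)+1\big)\le2 .
$$

### 3.4 The number of rounds

An active index has a fair chance of being accepted or promoted. An inactive index profits from the relaxation. Both effects are measured by the potential
$$
\phi_i=\frac{a_i+b_i}{\sqrt{s_i}}\quad\text{for remaining }i,\qquad\phi_i=0\quad\text{otherwise}.
$$
By (3.8), every remaining index has $\phi_i\ge2$.

**Lemma 3.4.** *Let primes denote the values at the beginning of the next round. Conditionally on the state at the beginning of a round,*
$$
\mathbb E\phi_i'\le(1-\rho/5)\,\phi_i\qquad\text{for every }i.
$$

*Proof.* We may assume that $i$ is remaining. During step 1, $F$ is a positive semidefinite martingale. Let $\tilde a_i$ be the value of $x_i^*Fx_i$ at the end of this step. Then $\mathbb E\tilde a_i=a_i$.

Suppose that $i$ is not accepted in this round. Then $g_i'\le\min\{g_i,\tilde a_i,b_i\}$, and
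$$
b_i'=\tfrac12(b_i+g_i')\le(1-\rho)b_i+\rho g_i'.
$$
Together with (3.5), this yields
$$
a_i'+b_i'\le(1-\rho)(\tilde a_i+b_i)+2\rho g_i'\le\tilde a_i+b_i .\tag{3.10}
$$

First, let $i$ be inactive. It is neither accepted nor promoted, so $s_i'=(1-\rho)s_i$. Since $g_i'\le g_i<(a_i+b_i)/8$, the first inequality in (3.10) gives
$$
\sqrt{1-\rho}\;\mathbb E\phi_i'\le\big(1-\tfrac34\rho\big)\phi_i .\tag{3.11}
$$

Next, let $i$ be active, and let $\chi$ be the indicator of its eligibility. Each of the two admissibility tests fails with probability at most $\frac16$. By Markov's inequality, the third test fails with probability at most $a_i/(42g_i)\le\frac16$. Hence $\mathbb E\chi\ge\frac12$.

From (3.10) and $(1+\tau)^{-1/2}\le1-\tau/3$, we obtain
$$
\sqrt{1-\rho}\;\phi_i'\le\frac{\tilde a_i+(1-\chi\tau/3)\,b_i}{\sqrt{s_i}} .
$$
This also holds if $i$ is accepted, because the left-hand side then vanishes. We take expectations and use $b_i\ge g_i\ge(a_i+b_i)/8$. The resulting bound is $(1-\tau/48)\phi_i$. Since $\tau/48=\frac34\rho$, this is again (3.11).

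The assertion follows from $(1-\frac34\rho)^2\le(1-\rho)(1-\rho/5)^2$, which holds for $\rho\le\frac16$. □

Initially, $a_i\le2\gamma_i^2$ and $b_i=\gamma_i^2$. Thus $\sum_i\phi_i\le3\sqrt2\,\Gamma^{3/2}\le(3\Gamma)^{3/2}$. By Lemma 3.4 and Markov's inequality, the probability that some index remains after $D$ rounds is at most
$$
\tfrac12(3\Gamma)^{3/2}e^{-\tau D/180}.
$$
This is at most $\frac12$ for
$$
D=\lceil270\,\tau^{-1}\ln(3\Gamma)\rceil\le C_0\,\eta^{-2}\ln(3\Gamma).
$$

Each visit needs a bounded number of rank-one updates. The matrices required at the beginning of a round can be formed in $O(n^3)$ operations; in particular, $H_k$ has the explicit spectral decomposition $P_k+\sum_{j<k}2^{j-k}(P_j-P_{j+1})$. The total cost is therefore $O(Dn^3)$.

### 3.5 Condition number of the transformation

We fix an outcome in which no index remains after $D$ rounds. For $i\in B_l$, put $c_i=1/\|P_lx_i\|$, and let $X_l$ have the columns $c_ix_i$, $i\in B_l$.

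By Lemma 3.3 for the first family in (3.9), the singular values of $P_lX_l$ lie in $[e^{-\eta},e^\eta]$. The second family and $b_i\le7g_i$ give $\|H_l^{1/2}X_l\|\le\sqrt7e^\eta$. In view of (3.6),
$$
\|P_jX_l\|\le\sqrt7\,e^\eta\,2^{(l-j)/2}\qquad(j\le l).\tag{3.12}
$$

Now join $B_k,\dots,B_{k+m-1}$, appending empty blocks if necessary. The corresponding columns in Lemma 2.4 form the matrix $P_k[X_k,\dots,X_{k+m-1}]$. Let the columns of $U_j$ be an orthonormal basis of the range of $P_j-P_{j+1}$. In these bases, that matrix becomes a block upper triangular matrix $R$ with blocks $R_{jl}=U_j^*X_l$. The singular values of $R_{ll}$ are those of $P_lX_l$.

We write $R=(I+Y)\operatorname{diag}(R_{ll})$, where $Y$ is strictly block upper triangular. By (3.12) and $\sqrt7\,e^{2\eta}<8$,
$$
\|Y_{jl}\|\le8\cdot2^{(l-j)/2}.
$$
Expand $(I+Y)^{-1}$ in its finite Neumann series. For $t=l-j\ge1$, the block $(j,l)$ has norm at most
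$$
2^{t/2}\sum_{r=1}^t\binom{t-1}{r-1}8^r=2^{t/2}\cdot8\cdot9^{t-1}\le13^t .
$$
Summation over the block diagonals shows that both $\|I+Y\|$ and $\|(I+Y)^{-1}\|$ are at most $\sum_{t=0}^{m-1}13^t\le14^{m-1}$.

The singular values of every joined block thus lie in $[e^{-\eta}14^{1-m},\,e^\eta14^{m-1}]$. Different joined blocks are orthogonal by Lemma 2.4, so the singular values of $X$ lie in the same interval. This completes the proof of Theorem 3.1. □

### 3.6 An estimate with small constants

The constant $C_0$ has not been optimized, and it is far too large for matrices of moderate size. If a factor $n$ is acceptable, a much simpler argument is available. It uses the maximal-volume principle known from rank-revealing factorizations [11], and resembles Mills's lemma on splitting Blaschke products [10, Chapter X].

**Proposition 3.5.** *If $T$ has a basis of eigenvectors, then, for every $d\ge1$,*
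$$
\kappa_d(T)\le\Big(n\sum_{i=1}^n\gamma_i^{2/d}\Big)^{1/2}.
$$
*In particular, $\kappa_d(T)\le n\,\kappa_1(T)^{1/d}$.*

*Proof.* This time we normalize $\|x_i\|=1$. Let $\operatorname{vol}(S)$ be the square root of the Gram determinant of $(x_i)_{i\in S}$, with $\operatorname{vol}(\emptyset)=1$. We choose an ordered partition that maximizes
$$
\prod_{k=1}^{d-1}\Big(\operatorname{vol}(S_k)\prod_{i\in S_k}\gamma_i^{k/d}\Big).
$$
Moving $i\in B_k$ to $B_{k-1}$ changes only $S_{k-1}$, and moving it to $B_{k+1}$ changes only $S_k$. Maximality therefore gives
$$
\operatorname{dist}(x_i,S_{k-1})\le\gamma_i^{-(k-1)/d},\qquad\operatorname{dist}(x_i,S_k\setminus\{i\})\ge\gamma_i^{-k/d}.
$$
The first inequality for $k=1$, and the second for $k=d$, hold by definition.

Take $X$ from Lemma 2.4 with unit columns. The distance of column $i$ from the span of the other columns is the second distance divided by the first, which is at least $\gamma_i^{-1/d}$. Hence row $i$ of $X^{-1}$ has norm at most $\gamma_i^{1/d}$. Estimating $\|X\|$ and $\|X^{-1}\|$ by Frobenius norms gives the claim. □

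**Remark 3.6.** The worst case in [12, Table 1] has $n=136$ and a reported condition number of $4\cdot10^{14}$. For these values, Proposition 3.5 guarantees a form of depth 8 with condition number below $10^4$.

## 4 Solvers for space-time problems

We return to (1.1) with $T=M_t^{-1}K_t$. The system is equivalent to $\mathcal A\mathbf u=\mathbf b$, where
$$
\mathcal A=T\otimes M_x+I\otimes K_x,\qquad\mathbf b=(M_t^{-1}\otimes I)\mathbf f .
$$
Let $T+E=XZX^{-1}$, where $Z$ has depth $d$, index blocks $B_1,\dots,B_d$ and diagonal entries $\lambda_i$.

**Algorithm 2** (solution of (1.1) in $d$ rounds).

1. Compute $\mathbf g=(X^{-1}\otimes I)\mathbf b$.
2. For $k=d,\dots,1$, solve simultaneously for all $i\in B_k$
$$
(K_x+\lambda_iM_x)\,\mathbf y_i=\mathbf g_i-\sum_{j\in B_{k+1}\cup\dots\cup B_d}Z_{ij}M_x\mathbf y_j .\tag{4.1}
$$
3. Return $\tilde{\mathbf u}=(X\otimes I)\mathbf y$.

The algorithm performs $n$ spatial solves and at most $n$ multiplications by $M_x$. Its other operations are linear combinations of spatial vectors. For $N_x$ spatial unknowns, these cost $O(n^2N_x)$, as in the Bartels–Stewart method.

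Suppose that (4.1) is solved inexactly, and let $\mathbf r_i$ be its right-hand side minus its left-hand side. With all other operations exact, multiplication by $X\otimes I$ gives
$$
\mathbf b-\mathcal A\tilde{\mathbf u}=(E\otimes M_x)\tilde{\mathbf u}+(X\otimes I)\mathbf r .\tag{4.2}
$$
Our first consequence needs no parabolic structure.

**Corollary 4.1.** *Let $T$, $M_x$ and $K_x$ be arbitrary, let $0<\varepsilon<1$, and put $\alpha=\|T\|\|M_x\|+\|K_x\|$. There is a decomposition of depth $d\le C\ln(2n/\varepsilon)$, depending only on $T$ and $\varepsilon$, such that $\|\mathbf r_i\|\le\varepsilon\alpha\|\mathbf y_i\|$ for all $i$ implies*
$$
\|\mathbf b-\mathcal A\tilde{\mathbf u}\|\le3\varepsilon\alpha\|\tilde{\mathbf u}\|.
$$

*Proof.* Corollary 3.2 provides $\|E\|\le\varepsilon\|T\|$ and $\operatorname{cond}(X)\le2$. Insert these bounds and $\|\mathbf y\|\le\|X^{-1}\|\|\tilde{\mathbf u}\|$ into (4.2). □

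For the IgA scheme, we can bound the error itself and retain robust spatial preconditioners. Let $u_h$ and $\tilde u_h$ be the functions with coefficient vectors $\mathbf u$ and $\tilde{\mathbf u}$, and write $\|\mathbf v\|_A^2=\mathbf v^*A\mathbf v$.

**Theorem 4.2.** *Consider the discretization of Section 2.1 under Assumption 2.1, and let $0<\varepsilon\le\frac1{15}$. There is a decomposition $T+E=XZX^{-1}$, independent of the spatial discretization, with $\operatorname{cond}(X)\le2$ and depth*
$$
d\le C\ln\frac{(p+1)(1+\mu_0^{-1})}{\varepsilon\,h_{\min}},
$$
*which has the following properties.*

1. *If $\|\mathbf r_i\|_{K_x^{-1}}\le\varepsilon\|\mathbf y_i\|_{K_x}$ for all $i$, then*
$$
\|\nabla_x(u_h-\tilde u_h)\|_{L_2(Q)}\le9\varepsilon\,\|\nabla_x\tilde u_h\|_{L_2(Q)} .
$$
2. *All systems (4.1) are nonsingular. For each shift $\lambda=\alpha+\mathrm i\beta$, consider the real symmetric form of the system and the preconditioner*
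$$
\bar A=\begin{bmatrix}K_x+\alpha M_x&\beta M_x\\ \beta M_x&-(K_x+\alpha M_x)\end{bmatrix},\qquad 
\bar P=\begin{bmatrix}K_x+|\lambda|M_x&0\\0&K_x+|\lambda|M_x\end{bmatrix}.
$$
*All eigenvalues of $\bar P^{-1}\bar A$ have modulus in $[\frac13,1]$.*

*Proof.* We apply Corollary 3.2 with the relative tolerance $\min\{\frac12,\varepsilon\mu_0/\|T\|\}$. Then $\|E\|\le\varepsilon\mu_0$. The bound on $d$ follows from $n\le(p+1)/h_{\min}$ and Lemma 2.2.

Let $\|\cdot\|_1$ and $\|\cdot\|_{-1}$ be the norms induced by $I\otimes K_x$ and its inverse. In an $M_x$-orthonormal eigenbasis of the spatial pencil, $\mathcal A$ splits into the matrices $T+\mu$ with $\mu\ge\mu_0$. Lemma 2.2 and the bound on $E$ therefore give
$$
\|\mathbf v\|_1\le3\|\mathcal A\mathbf v\|_{-1},\qquad\|(E\otimes M_x)\mathbf v\|_{-1}\le\varepsilon\|\mathbf v\|_1 .
$$
Moreover, $\|(X\otimes I)\mathbf r\|_{-1}\le\varepsilon\|X\|\|\mathbf y\|_1\le2\varepsilon\|\tilde{\mathbf u}\|_1$. The first assertion now follows from (4.2).

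For the second assertion, we use the same eigenbasis, as in the analysis of the block preconditioners in [12]. The eigenvalues of $\bar P^{-1}\bar A$ are
$$
\pm\frac{|\mu+\lambda|}{\mu+|\lambda|}.
$$
If $\lambda=0$ or $|\arg\lambda|\le3\pi/4$, this quotient is at least $\cos(3\pi/8)>\frac13$. Otherwise, $-\lambda$ lies in the sector of Lemma 2.2. Since $\lambda$ is an eigenvalue of $T+E$,
$$
1\le\|(T-\lambda)^{-1}\|\,\|E\|\le\frac{15\,\varepsilon\mu_0}{2|\lambda|}.
$$
Thus $|\lambda|\le\mu_0/2$, and the quotient is again at least $\frac13$. □

## 5 Lower bounds

We now show that logarithmically many rounds are necessary for forms in the sense of Definition 2.3, even if unstructured perturbations are allowed. For $d=1$ and Jordan blocks, a related bound is [1, Proposition 4.1].

**Lemma 5.1.** *Let $A$ be a square matrix with $\|A\|\le2$ and at most $r$ singular values below $\frac12$. Suppose that $\sigma_{\min}(A-z)\le\varepsilon$ for all $|z|\le\frac14$. Then*
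$$
\kappa_d(A)\ge(9+16r)^{-1/2}\,\varepsilon^{-1/(2d)} .
$$

*Proof.* Let $A=XZX^{-1}$ with $Z$ of depth $d$, and put $\kappa=\operatorname{cond}(X)$. A QR factorization of $X$ shows that $A$ is unitarily similar to a block upper triangular matrix with diagonal blocks $A_k=R_{kk}Z_{kk}R_{kk}^{-1}$, where $\operatorname{cond}(R_{kk})\le\kappa$.

The property of having at most $r$ singular values below $\frac12$ passes to adjoints. By the min-max principle, it also passes to restrictions to invariant subspaces. Restricting to the first $k$ blocks, taking the adjoint, and restricting to the last block, we see that $A_k$ has this property.

Put $\varrho=1/(2\kappa)$. Every nonzero $v$ in the span of the eigenvectors of $A_k$ with eigenvalues in $|z|<\varrho$ satisfies $\|A_kv\|<\frac12\|v\|$. Hence there are at most $r$ such eigenvalues.

We average over the disc $|z|\le\varrho/2$, which lies in $|z|\le\frac14$. For any $\lambda$, the mean of $|z-\lambda|^{-1}$ is at most $4/\varrho$. Eigenvalues of modulus at least $\varrho$ have distance at least $\varrho/2$ from the disc. Since $\|(A_k-z)^{-1}\|\le\kappa/\operatorname{dist}(z,\operatorname{spec}A_k)$, the mean of $\|(A_k-z)^{-1}\|$ is at most
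$$
\kappa\,\frac{2+4r}{\varrho}=(4+8r)\kappa^2 .
$$

Consider a $2\times2$ block triangular matrix whose off-diagonal block has norm at most 2. If the inverses of its diagonal blocks have norms $a$ and $b$, its inverse has norm at most $a+b+2ab$. By induction, for almost all $z$ in the disc,
$$
\varepsilon^{-1}\le1+2\|(A-z)^{-1}\|\le\prod_{k=1}^d\big(1+2\|(A_k-z)^{-1}\|\big),
$$
where empty blocks contribute the factor 1. We take $d$-th roots, bound the geometric mean by the arithmetic mean, and average over the disc. This gives $\varepsilon^{-1/d}\le(9+16r)\kappa^2$. □

**Theorem 5.2.**

1. *Let $T$ be the implicit Euler matrix for $n\ge4$ equal steps, and let $4^{-n}\le\varepsilon\le\frac14$. For every $E$ with $\|E\|\le\varepsilon\|T\|$ and every $d$,*
$$
\kappa_d(T+E)\ge\tfrac15(3\varepsilon)^{-1/(2d)} .
$$
2. *Let $T$ be the matrix of Section 2.1 for one slab, $\delta_1=0$, and splines of degree $p\ge1$ with largest element length $h$. There is $h_0(p)>0$ such that, for $h\le h_0(p)$, every $E$ with $\|E\|\le h^p$ and every $d$,*
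$$
\kappa_d(T+E)\ge\tfrac17\,h^{-p/(3d)} .
$$

*Proof.* A rational function of a matrix of depth $d$, when defined, again has depth $d$. It therefore suffices to apply Lemma 5.1 to a rational function of $T+E$.

In the first case, $T=n(I-J)$, where $J$ is the lower shift. We take $A=J-E/n$ and note that $\|E/n\|\le2\varepsilon\le\frac12$. All singular values of $J$ except one equal 1, so $r=1$. For $z\ne0$, the matrix $(J-z)^{-1}$ has an entry of modulus $|z|^{-n}$. Hence $\sigma_{\min}(A-z)\le4^{-n}+2\varepsilon\le3\varepsilon$ for $|z|\le\frac14$.

In the second case, $M_t=I$ and $v^*(T+T^*)v=|v(0)|^2+|v(1)|^2$. Put
$$
a=2p\ln(1/h),\qquad A_0=I-2a(T+a)^{-1},\qquad A=I-2a(T+E+a)^{-1}.
$$
We have $\|(T+a)^{-1}\|\le1/a$ and
$$
I-A_0^*A_0=2a\,(T^*+a)^{-1}(T+T^*)(T+a)^{-1}.
$$
Thus $\|A_0\|\le1$, and at most two singular values of $A_0$ differ from 1. For $a\ge3$, the resolvent identity gives $\|A-A_0\|\le h^p$. For small $h$, the first two hypotheses of Lemma 5.1 therefore hold with $r=2$.

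Let $|z|\le\frac14$ and $\lambda=a(1+z)/(1-z)$. Then $\operatorname{Re}\lambda\ge\frac35a$, $|\lambda|\le\frac53a$, and
$$
A_0-z=(1-z)(T+a)^{-1}(T-\lambda).\tag{5.1}
$$
The function $w(t)=e^{\lambda(t-1)}-e^{-\lambda}$ satisfies $w(0)=0$ and $\|w'-\lambda w\|\le|\lambda|h^p$.

Let $\Pi$ be the $L_2$-projection onto the maximally smooth splines of degree $p-1$ on the given mesh. By [19, Theorem 1], $\|g-\Pi g\|\le(h/\pi)^p\|g^{(p)}\|$ for every mesh and every $g\in H^p(0,1)$. Consequently, $v(t)=\int_0^t\Pi w'$ belongs to $V_t$ and satisfies
$$
\|v-w\|\le\|v'-w'\|\le|\lambda|^{p+1}h^p .
$$
Since $\|e^{\lambda(\cdot-1)}\|^2=(1-e^{-2\operatorname{Re}\lambda})/(2\operatorname{Re}\lambda)$, we have $\|v\|\ge1/(2\sqrt a)$ for small $h$, uniformly in $z$.

Because $v(0)=0$, the vector $(T-\lambda)v$ represents the projection of $v'-\lambda v$ onto $V_t$. Hence
$$
\|(T-\lambda)v\|\le\big(|\lambda|+(1+|\lambda|)|\lambda|^{p+1}\big)h^p .
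$$
With (5.1), we obtain $\sigma_{\min}(A-z)\le c_p\,a^{p+2}h^p$, where $c_p$ depends only on $p$. This is at most $h^{2p/3}$ for small $h$. Lemma 5.1 and $\sqrt{41}<7$ complete the proof. □

**Remark 5.3.** Combining Theorem 5.2 with Corollary 3.2 determines the order of the smallest depth for which a condition number at most 2 can be reached.

- For the implicit Euler matrix and relative tolerances $4^{-n}\le\varepsilon\le1/n$, this depth has exact order $\ln(1/\varepsilon)$.
- For the unstabilized spline slab on a uniform mesh with $h\le h_0(p)$ and $\|E\|\le h^p$, it has exact order $p\ln(1/h)$.

For the second upper bound, we apply Corollary 3.2 with $\varepsilon=h^p/\|T\|$ and use Lemma 2.2.

## 6 Conclusions

Diagonalization and Schur decomposition are the two ends of a scale, and good conditioning is reached after only logarithmically many rounds. Every diagonalizable matrix has a form of depth $O(\ln(2n\kappa_1))$ with a transformation of condition number at most 2. After a relative perturbation $\varepsilon$, every matrix has such a form of depth $O(\ln(2n/\varepsilon))$. This order is optimal in the cases of Remark 5.3. Under Assumption 2.1, the resulting solver treats all time slabs of the IgA scheme together, uses one spatial solve per temporal unknown, and retains uniformly robust spatial preconditioners.

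The results are theoretical. The constant in Theorem 3.1 is large, the transformations are dense and complex, and we have not analysed rounding errors in the setup, which starts from ill-conditioned eigenvectors. This setup involves only the temporal matrix and is performed once. Practical selection rules and a variant in real arithmetic remain to be developed.
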